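\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{On the Rigidity of Numerical Integration by Finite Hermite and
Laguerre Sections of a Multiplication Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted integral of $f(g(x))$ can be approximated by applying the outside
function $f$ to a finite section of the matrix of multiplication by the inside
function $g$. We study how fast $f$ may grow when the basis consists of the
Hermite or Laguerre polynomials of $d$ variables, added one at a time in graded
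lexicographic order. We assume that $g$ is $O(1+|x|^\alpha)$ for some
$\alpha\ge1$, attains this order along every coordinate axis, and has gradient
$O(|x|^{\alpha-1})$ outside a ball. We show that the permitted growth of $f$
measures the smoothness of $g$. Convergence for all polynomially bounded
continuous $f$ holds exactly when $g$ is infinitely differentiable with
moderately growing derivatives, and faster growth corresponds to Gevrey bounds
for the powers of $g$. Beyond the analytic level the method is rigid. In the
Hermite case, if the approximations stay bounded for
$f(t)=\exp(|t|^{p/\alpha})$ with a single $p>1$, then $g$ is a polynomial. In
the Laguerre case the same holds with $p>1/2$, and both thresholds are sharp.
Thus, in this class, the classical convergence theorem for Gaussian quadrature
extends to no nonpolynomial inside function. We also show that an explicit
damping of the matrix elements restores that theorem for the whole class.
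\end{abstract}

\section{Introduction}
\label{sec:intro}

This article concerns the approximation of integrals
\begin{equation}
  \label{eq:integral}
  \int_\Omega f(g(x))\,w(x)\,dx,
\end{equation}
where $w$ is a probability density on $\Omega\subset\R^d$, $g:\Omega\to\R$ is
the inside function, and $f:\R\to\R$ is the outside function. Sarmavuori and
S\"arkk\"a \cite{SS1} proposed the following method. Take orthonormal functions
$1=\phi_0,\phi_1,\ldots$ in $L^2_w(\Omega)$, form the matrix
\begin{equation}
  \label{eq:matrix}
  [\bm M_N[g]]_{i,j}=\langle\phi_i,g\,\phi_j\rangle,\qquad 0\le i,j\le N,
\end{equation}
and approximate \eqref{eq:integral} by $[f(\bm M_N[g])]_{0,0}$. This is a
quadrature rule with nonnegative weights. For $d=1$, $g(x)=x$ and a polynomial
basis, it is Gaussian quadrature.

On unbounded intervals, Gaussian quadrature converges for integrands that are
barely integrable. The theorem goes back to Uspensky \cite{Uspensky}; see also
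\cite[Chapter~3]{Freud}. It rests on the inequality
\begin{equation}
  \label{eq:gauss}
  [\bm M_N[g]^{2m}]_{0,0}\le\int_\Omega g(x)^{2m}\,w(x)\,dx,
\end{equation}
which holds for all $N$ and $m$ in the Gaussian case.

The closest earlier work is \cite{SS2}, where Sarmavuori and S\"arkk\"a ask how
much of this survives for other inside functions. They obtain convergence for
quadratically bounded $f$, for polynomially bounded $f$ when $g$ and the basis
functions are polynomials, and for fast-growing $f$ when all matrix elements
are nonnegative. They identify an extension of \eqref{eq:gauss} to general $g$
as the way to the largest class of outside functions
\cite[Section~3.4]{SS2}. They also observe divergence numerically, and leave
open its proof and the growth at which it begins \cite[Section~4]{SS2}. Other
work on the matrices \eqref{eq:matrix} concerns their eigenvalues
\cite{Morrison,GKK}, and recent work on Gauss--Hermite and Gauss--Laguerre
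rules concerns rates of convergence \cite{KSG,HuYu}.

We treat the question for Hermite and Laguerre bases in every dimension. The
basis functions are added one at a time in graded lexicographic order. The
inside function is assumed to be \emph{regular of order $\alpha$}
(Definition~\ref{def:regular}): it is $O(1+|x|^\alpha)$, it attains this order
along every coordinate axis, and its gradient is $O(|x|^{\alpha-1})$ outside a
ball. Inside the ball it may be any bounded measurable function. Our results
are the following.
\begin{enumerate}
\item
  \emph{Rigidity} (Theorem~\ref{thm:rigidity}). Let $\alpha\ge1$, and let $p>1$
  in the Hermite case or $p>1/2$ in the Laguerre case. Unless $g$ is a
  polynomial, the approximations are unbounded for $f(t)=\exp(c|t|^{p/\alpha})$
  with every $c>0$. For polynomial $g$ and small $c$ they converge up to $p=2$
  and $p=1$, respectively, which are the limits of integrability.
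\item
  \emph{Growth measures smoothness}
  (Theorems~\ref{thm:moments}--\ref{thm:gevrey}). For any $\alpha>0$,
  convergence for all polynomially bounded continuous $f$ is equivalent to
  infinite differentiability of $g$ with derivatives that are $O(w^{-\eta})$
  for every $\eta>0$. For $\alpha\ge1$ and each $p$ below the limit of
  integrability, we give a necessary and sufficient condition for convergence
  for some $c>0$. Analytic functions attain the thresholds in item~1.
\item
  \emph{A remedy} (Theorem~\ref{thm:damping}). For any $\alpha>0$, multiplying
  the matrix elements by explicit damping factors gives \eqref{eq:gauss} up to
  a constant independent of $N$ and $m$. The damped rule converges for every
  continuous $f$ that has an integrable majorant of the form
  $\sum_kc_k|t|^k$ with $c_k\ge0$.
\end{enumerate}
For example, take the Hermite basis, $d=1$ and $g(x)=x+\eta\sin x$. For
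$\eta=0$ the rule is Gauss--Hermite quadrature. For every $\eta\ne0$ it
diverges for $f(t)=\exp(|t|^{1.01})$, although $g$ is entire.

The key step is an inverse estimate (Theorem~\ref{thm:inverse}): the change in
the first column of a high power of the matrix, when one basis function is
added, controls the changes in all lower powers. For this we show that the
spectral measure of the new column cannot concentrate on short intervals. We
use the positive commutator argument of Putnam and Kato \cite{Putnam,Kato}. The
outcome is a finite analogue of the absolute continuity of Toeplitz operators
\cite{Rosenblum}. In several variables the conjugate operator is modelled on
the conjugate function for an ordered lattice \cite{HL}.

Section~\ref{sec:prelim} fixes the setting and collects standard facts.
Section~\ref{sec:convergence} contains the theorems and their proofs,
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions}
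concludes. A commutator estimate is proved in Appendix~\ref{app:commutator}.

\section{Preliminaries}
\label{sec:prelim}

We treat two cases together:
\[
\begin{array}{llllll}
  \text{(H)} & \Omega=\R^d, & w(x)=(2\pi)^{-d/2}e^{-|x|^2/2}, &
  \gamma=\tfrac12, & a_k=\sqrt k, & b_k=0,\\[2pt]
  \text{(L)} & \Omega=[0,\infty)^d, & w(x)=e^{-x_1-\cdots-x_d}, &
  \gamma=1, & a_k=k, & b_k=2k+1.
\end{array}
\]
The norm $\|\cdot\|$ is that of $L^2_w(\Omega)$ or the corresponding operator
norm. The orthonormal product polynomials $\phi_\beta$,
$\beta\in\mathbb N_0^d$, satisfy
\begin{equation}
  \label{eq:recurrence}
  x_i\,\phi_\beta=a_{\beta_i+1}\,\phi_{\beta+e_i}+b_{\beta_i}\,\phi_\beta
  +a_{\beta_i}\,\phi_{\beta-e_i}.
\end{equation}
We write $\hat u(\beta)=\langle\phi_\beta,u\rangle$, $|\beta|=\sum_i\beta_i$
and $\rho(x)=(1+|x|^2)^{1/2}$. The degree operator is
$\op L\phi_\beta=|\beta|\,\phi_\beta$.

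Put $\lambda(\beta)=(|\beta|,\beta_1,\ldots,\beta_{d-1})$. In the graded
lexicographic order, $\beta\prec\beta'$ if the first nonzero entry of
$\lambda(\beta')-\lambda(\beta)$ is positive. We enumerate the indices as
$0=\beta(0)\prec\beta(1)\prec\cdots$ and use this enumeration in
\eqref{eq:matrix}. Let $\op P_N$ be the projection onto the span of
$\phi_{\beta(0)},\ldots,\phi_{\beta(N)}$, let $\op Q_N=1-\op P_N$, and let
$\op A_N=\op P_N\,g\,\op P_N$. If $\mu_N$ is the spectral measure of $\op A_N$
at the constant function $1$, then $[f(\bm M_N[g])]_{0,0}=\int f\,d\mu_N$. The
integral \eqref{eq:integral} is $\int f\,d\mu$, where $\mu$ is the distribution
of $g$ under $w$.

\begin{definition}
  \label{def:regular}
  A measurable function $g:\Omega\to\R$ is \emph{regular of order} $\alpha>0$
  if the following hold for some $C,c>0$.
  \begin{enumerate}
  \item[(G1)] $|g|\le C\rho^\alpha$ on $\Omega$.
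  \item[(G2)] Outside some ball, $g$ is locally Lipschitz and
    $|\nabla g|\le C\rho^{\alpha-1}$ almost everywhere.
  \item[(G3)] Each coordinate axis contains a half-line in $\Omega$ on which
    $|g|\ge c\rho^\alpha$.
  \end{enumerate}
\end{definition}

We always assume (G1), and we put
\[
  r=\alpha\gamma .
\]
The letters $C$ and $c$ denote positive constants that may change from line to
line. They may depend on $g$, $w$ and fixed exponents, but not on the size of
the matrix or on the powers and degrees $m,k,n$.

\subsection{Polynomial inequalities}

Let $\mathcal E$ be the set of functions in $C^\infty(\Omega)$, smooth up to
the boundary in case (L), whose derivatives of all orders $\ge0$ are
$O(w^{-\eta})$ for every $\eta>0$. This set is an algebra. Let
$D_{i,j}=\partial_i^j$ in case (H) and $D_{i,j}=x_i^{j/2}\partial_i^j$ in case
(L).

\begin{lemma}
  \label{lem:basic}
  If $u$ is a polynomial of total degree at most $n$, $a\ge0$ and $k\ge1$, then
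  \begin{equation}
    \label{eq:range}
    \|\rho^au\|\le(C(n+a+1))^{\gamma a}\|u\|,\qquad
    \|gu\|\le C(n+1)^r\|u\|,\qquad \|g^k\|\le(Ck)^{rk}.
  \end{equation}
  For $x\in\Omega$, $z\in\mathbb C^d$ and multi-indices $\beta,\kappa$,
  \begin{equation}
    \label{eq:pointwise}
    |\partial^\kappa\phi_\beta(x)|\le C(1+|\beta|)^{|\kappa|}w(x)^{-1/2},\qquad
    |\phi_\beta(z)|\le\exp\bigl(C\sqrt{|\beta|}\,(1+|z|)\bigr).
  \end{equation}
  For $u\in\mathcal E$ and $j\ge1$,
  \begin{equation}
    \label{eq:sobolev}
    \|D_{i,j}u\|\le\|(1+\op L)^{j/2}u\|
    \le C^j\Bigl(j^{j/2}\|u\|+\max_l\|D_{l,j}u\|\Bigr).
  \end{equation}
\end{lemma}
\begin{proof}
  By \eqref{eq:recurrence}, $\|x_iu\|\le C(n+1)^\gamma\|u\|$. Iteration gives
  the first inequality in \eqref{eq:range} for even integers $a$, and
  H\"older's inequality gives it for all $a$. The other two follow from (G1).

  It suffices to prove \eqref{eq:pointwise} for $d=1$. We have
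  $|\phi_k|\le Cw^{-1/2}$ \cite[Section~18.14]{DLMF}, and $\phi_k'$ equals
  $\sqrt k\,\phi_{k-1}$ in case (H) and $\sum_{l<k}\pm\phi_l$ in case (L). This
  gives the first bound. The $j$th Taylor coefficient of $\phi_k$ at $0$ has
  modulus at most $k^{j/2}/j!$ in case (H) and $k^j/j!^2$ in case (L). Thus
  $|\phi_k(z)|$ is at most $e^{\sqrt k|z|}$ or $e^{2\sqrt{k|z|}}$, which gives
  the second bound.

  The functions $D_{i,j}\phi_\beta$ with $\beta_i\ge j$ form an orthogonal
  basis. Rodrigues' formula and integration by parts give
  \[
    \|D_{i,j}u\|^2=\sum_\beta\beta_i(\beta_i-1)\cdots(\beta_i-j+1)\,
    |\hat u(\beta)|^2 .
  \]
  The product is at most $|\beta|^j$, and it is at least $(|\beta|/2d)^j$ if
  $\beta_i$ is the largest entry of $\beta$ and $\beta_i\ge2j$. This proves
  \eqref{eq:sobolev}.
\end{proof}

We also use three classical facts about a real polynomial $q$ of one variable
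and of degree at most $m$, where $m\ge1$ \cite[Chapter~5]{BE}. Its coefficients
are at most $C^m\max_{[-1,1]}|q|$ in modulus. Chebyshev's bound gives
$|q(t)|\le(2|t|)^m\max_{[-1,1]}|q|$ for $|t|\ge1$. The Remez inequality gives
\begin{equation}
  \label{eq:remez}
  \max_J|q|\le(4|J|/|Z|)^m\sup_Z|q|
\end{equation}
for a compact interval $J$ and a subset $Z\subset J$ of positive Lebesgue
measure $|Z|$.

\subsection{Convergence in terms of moments}

We call $f$ \emph{admissible} if it is Borel measurable, bounded on bounded
sets, and continuous $\mu$-almost everywhere. The method \emph{converges for}
$f$ if $f$ is $\mu$-integrable and $\int f\,d\mu_N\to\int f\,d\mu$.

\begin{definition}
  Let $0<s\le1$. The method \emph{converges at level $s$} if, for some $c>0$,
  it converges for every admissible $f(t)=O(\exp(c|t|^{s/r}))$.
\end{definition}

Level $s$ corresponds to integrands $f(g(x))$ of size $\exp(c|x|^{2s})$ in case
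(H) and $\exp(c|x|^s)$ in case (L). For $s<1$ these are integrable for every
$c$. We define
\[
  R_m=\sup_N\|\op A_N^m1\|=\sup_N\,[\bm M_N[g]^{2m}]_{0,0}^{1/2}\in[0,\infty].
\]

\begin{lemma}
  \label{lem:weak}
  Assume (G1).
  \begin{enumerate}
  \item Let bounded self-adjoint operators $\op B_N$ satisfy $\op B_Nu\to gu$
    for every polynomial $u$, and let $\nu_N$ be their spectral measures at $1$.
    Then $\int f\,d\nu_N\to\int f\,d\mu$ for every admissible $f$ that is
    uniformly integrable with respect to the measures $\nu_N$.
  \item The method converges for all polynomially bounded admissible $f$ if and
    only if $R_m<\infty$ for all $m$.
  \item Convergence at level $s$ is equivalent to each of the following
    conditions: $\sup_N\int\exp(c|t|^{s/r})\,d\mu_N<\infty$ for some $c>0$; and
    $R_m\le C^mm^{rm/s}$ for some $C$ and all $m\ge1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
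  The measure $(1+g^2)w\,dx$ has a finite exponential moment, so polynomials
  are dense in its $L^2$ space \cite[Section~3.2]{DX}. Hence they form a core
  for multiplication by $g$. By \cite[Theorems~VIII.25 and~VIII.20]{RS},
  $\nu_N\to\mu$ weakly, which gives statement~1. This applies to
  $\op B_N=\op A_N$. Statement~2 follows because bounded moments of higher
  order imply uniform integrability.

  Convergence at level $s$ implies the bound on the exponential moment, and
  that bound gives uniform integrability for any smaller $c$. It also gives
  $R_m^2\le C\sup_tt^{2m}e^{-c|t|^{s/r}}\le C^mm^{2rm/s}$. Conversely, the
  bound on $R_m$ gives
  $\mu_N\{|t|>a\}\le\inf_m(Cm^{r/s}/a)^{2m}\le Ce^{-ca^{s/r}}$ for $a\ge1$.
\end{proof}

\section{Convergence}
\label{sec:convergence}

We compare two consecutive matrices. In Section~\ref{sec:model} we replace
multiplication by $g$ with a function of bounded Jacobi operators, and in
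Section~\ref{sec:column} we use this to prove the inverse estimate.
Section~\ref{sec:moments} turns the estimate into a comparison between the
moments of the quadrature and the smoothness of the powers of $g$. We then
consider outside functions of increasing growth in
Sections~\ref{sec:polynomial} and~\ref{sec:fast}. The damped rule is the
subject of Section~\ref{sec:damping}.

\subsection{A bounded model of the multiplication operator}
\label{sec:model}

In this subsection and the next, $g$ is regular of order $\alpha$ and $n$ is a
large integer. Put $\nu=\min(\alpha,1)$ and
\[
  \eps_n=
  \begin{cases}
    n^{-\nu^2}\log^3n & \text{if $g$ is locally Lipschitz on all of $\Omega$},\\
    n^{-\nu^2}\log^3n+n^{-r} & \text{otherwise}.
  \end{cases}
\]
In the first case let $g_0=g$. In the second case let $g_0=(1-\chi)g$, where
$\chi$ is smooth, has compact support, and equals $1$ near the closed ball in
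(G2). In case (L), extend $g_0$ to $\R^d$ as an even function of each variable.
The rescaled functions $h_n(y)=n^{-r}g_0(n^\gamma y)$ satisfy
\[
  |h_n(y)|\le C(n^{-\gamma}+|y|)^\alpha,\qquad
  |\nabla h_n(y)|\le C(n^{-\gamma}+|y|)^{\alpha-1}.
\]
On any fixed ball they are therefore bounded and H\"older continuous with
exponent $\nu$, uniformly in $n$.

We freeze the recurrence coefficients at $2n$. With
$\tilde a_k=a_{\min(k,2n)}$ and $\tilde b_k=b_{\min(k,2n)}$, let
\[
  \op X_i\phi_\beta=n^{-\gamma}\bigl(\tilde a_{\beta_i+1}\,\phi_{\beta+e_i}
  +\tilde b_{\beta_i}\,\phi_\beta+\tilde a_{\beta_i}\,\phi_{\beta-e_i}\bigr).
\]
The operators $\op X=(\op X_1,\ldots,\op X_d)$ are self-adjoint, commute, and
are bounded uniformly in $n$. Our model is $\op F=h_n(\op X)$, for which
$\|\op F\|\le C$.

\begin{lemma}
  \label{lem:model}
  If $u$ is a polynomial of total degree at most $n$, then
  $\|\op Fu-n^{-r}gu\|\le C\eps_n\|u\|$.
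\end{lemma}
\begin{proof}
  By \eqref{eq:range}, there is a constant $a\ge1$ such that
  $\|\,|n^{-\gamma}x|^nu\|\le a^n\|u\|$ and the joint spectrum of $\op X$ lies
  in the ball $|y|\le a$. Jackson's theorem gives a polynomial $p$ of total
  degree at most $n$ with $|h_n-p|\le Cn^{-\nu}$ for $|y|\le4a$. Chebyshev's
  bound on lines through the origin gives $|p(y)|\le C(|y|/2a)^n$ for
  $|y|\ge4a$. When $n\ge\alpha$, the same bound holds there for $h_n$. Thus
  $|h_n-p|\le Cn^{-\nu}+C(|y|/2a)^n$ everywhere, and
  \[
    \|(h_n-p)(n^{-\gamma}x)\,u\|+\|(h_n-p)(\op X)\,u\|
    \le C(n^{-\nu}+2^{-n})\|u\|.
  \]
  We have $p(\op X)u=p(n^{-\gamma}x)u$, since only recurrence coefficients with
  index at most $2n$ occur. Finally, $g-g_0$ is bounded, and it vanishes in the
  locally Lipschitz case.
\end{proof}

\subsection{The spectral measure of the last column}
\label{sec:column}

Let $N$ be large, and put $\beta=\beta(N)$ and $n=|\beta|$. We write
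\[
  \op P=\op P_{N-1},\qquad \op Q=1-\op P,\qquad
  \op T=n^{-r}\op A_{N-1},\qquad v=n^{-r}\op P(g\phi_\beta).
\]
Thus $v$ is the off-diagonal part of the last column of $n^{-r}\bm M_N[g]$. By
\eqref{eq:range}, $\|\op T\|$ and $\|v\|$ are bounded uniformly in $N$. Let
$\sigma$ be the spectral measure of $\op T$ at $v$. We show that $\sigma$ has
substantial mass and that this mass is spread out.

\begin{lemma}
  \label{lem:mass}
  There is $c_1>0$ such that $\sigma(\R)=\|v\|^2\ge c_1$ for all large $N$.
\end{lemma}
\begin{proof}
  Suppose that $\|v\|\to0$ along a subsequence. By compactness we may assume
  that $\beta/n\to\zeta$, where $\zeta_i\ge0$ and $\sum_i\zeta_i=1$, and that
  $h_n\to h$ locally uniformly. For $\theta\in[-\pi,\pi]^d$, define
  $y_i(\theta)=2\sqrt{\zeta_i}\cos\theta_i$ in case (H) and
  $y_i(\theta)=2\zeta_i(1+\cos\theta_i)$ in case (L). Put
  $\Phi(\theta)=h(y(\theta))$.

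  Let $\ell\in\mathbb Z^d$ satisfy $\ell_i=0$ whenever $\zeta_i=0$. At a
  bounded distance from $\beta$, the entries of $\op X_i$ converge to the
  Fourier coefficients of $y_i$. Hence, for every polynomial $p$, the element
  $\langle\phi_{\beta+\ell},p(\op X)\phi_\beta\rangle$ converges to the
  $\ell$th Fourier coefficient of $p(y(\theta))$. The Weierstrass theorem and
  Lemma~\ref{lem:model} give
  \[
    n^{-r}\langle\phi_{\beta+\ell},g\phi_\beta\rangle\to
    \Phi_\ell=(2\pi)^{-d}\int\Phi(\theta)\,e^{-\im\ell\cdot\theta}\,d\theta.
  \]

  The range of $y$ contains the origin, where $h=0$. If $\zeta_i>0$, then by
  (G3) it also contains a point of the $i$th axis where $h\ne0$. So $\Phi$ is
  not constant, and $\Phi_\ell\ne0$ for some $\ell\ne0$. Necessarily
  $\ell_i=0$ whenever $\zeta_i=0$. Since $\Phi$ is real, $\Phi_{-\ell}\ne0$ as
  well. We may therefore choose the sign of $\ell$ so that
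  $\beta+\ell\prec\beta$, a condition that does not depend on $\beta$. Then
  $\liminf\|v\|\ge|\Phi_\ell|>0$, which is a contradiction.
\end{proof}

\begin{lemma}
  \label{lem:spread}
  There is $C_1$ such that $\sigma(\Delta)\le C_1(|\Delta|+\eps_n)$ for all
  large $N$ and all intervals $\Delta$.
\end{lemma}
\begin{proof}
  For $\theta\in\R^d$, let
  $\op U_\theta\phi_{\beta'}=e^{\im\theta\cdot\lambda(\beta')}\phi_{\beta'}$ and
  $\op F_\theta=\op U_\theta\op F\op U_\theta^*$. Write
  $\op X_j=\op V+\op V^*+\op W$, where $\op V$ raises the $j$th index and
  $\op W$ is diagonal. Then
  $\op U_\theta\op X_j\op U_\theta^*=e^{\im t}\op V+e^{-\im t}\op V^*+\op W$
  with $t=\theta\cdot\lambda(e_j)$. The operator $[\op V^*,\op V]$ is diagonal
  with entries $n^{-2\gamma}(\tilde a_{k+1}^2-\tilde a_k^2)$, and
  $[\op W,\op V]$ is a shift with weights
  $n^{-2\gamma}(\tilde b_{k+1}-\tilde b_k)\tilde a_{k+1}$. Both have norm at
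  most $C/n$. Since operators in different variables commute,
  \[
    \|[\op X_j,\op U_\theta]\|\le C|\theta|,\qquad
    \|[\op X_i,\op U_\theta\op X_j\op U_\theta^*]\|\le C/n .
  \]

  Let $\omega(\eta)=\eta^\nu\log(2+1/\eta)$. We apply
  Lemma~\ref{lem:commutator} to the first of these bounds. We also apply it to
  the second bound, which gives
  $\|[\op F,\op U_\theta\op X_j\op U_\theta^*]\|\le C\omega(1/n)$, and then once
  more to the tuple $\op U_\theta\op X\op U_\theta^*$ and the operator $\op F$.
  The results are
  \begin{equation}
    \label{eq:almost}
    \|\op F_\theta-\op F_{\theta'}\|\le C\omega(|\theta-\theta'|),\qquad
    \|[\op F,\op F_\theta]\|\le Cn^{-\nu^2}\log^2n .
  \end{equation}

  We define the conjugate operator
  \[
    \op K=-\sum_{j=1}^d\frac1{(2\pi)^j}\int_{[-\pi,\pi]^j}
    \bigl(\op F_{(\theta_1,\ldots,\theta_j,0,\ldots,0)}
    -\op F_{(\theta_1,\ldots,\theta_{j-1},0,\ldots,0)}\bigr)
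    \cot\frac{\theta_j}2\,d\theta_1\cdots d\theta_j .
  \]
  By the first bound in \eqref{eq:almost}, the integrals converge in norm and
  $\|\op K\|\le C$. Using the first bound for $|\theta_j|\le1/n$ and the second
  for $|\theta_j|>1/n$, we get $\|[\op F,\op K]\|\le C\eps_n$.

  For an integer $k$,
  $(2\pi)^{-1}\int_{-\pi}^\pi(e^{\im kt}-1)\cot(t/2)\,dt
  =\im\operatorname{sgn}k$. The integrations over
  $\theta_1,\ldots,\theta_{j-1}$ thus select the first nonzero entry of
  $\lambda(\beta')-\lambda(\beta'')$. It follows that
  $\langle\phi_{\beta'},\op K\phi_{\beta''}\rangle$ equals
  $\langle\phi_{\beta'},\op F\phi_{\beta''}\rangle$ multiplied by $-\im$ if
  $\beta'\succ\beta''$, and by $\im$ if $\beta'\prec\beta''$. Hence
  $\op{QKP}=-\im\,\op{QFP}$ and $\op{PKQ}=\im\,\op{PFQ}$, so that
  \begin{equation}
    \label{eq:positive}
    [\op{PFP},\op{PKP}]=\op P[\op F,\op K]\op P-\op{PFQKP}+\op{PKQFP}
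    =\op P[\op F,\op K]\op P+2\im\,\op{PFQFP}.
  \end{equation}

  Let $u=\op Pu$ be a unit vector in the spectral subspace of $\op T$ for
  $\Delta$, and let $t\in\Delta$. Then
  $|\langle u,[\op T,\op{PKP}]u\rangle|\le2\|\op K\|\,\|(\op T-t)u\|
  \le C|\Delta|$. By Lemma~\ref{lem:model}, $\|\op T-\op{PFP}\|\le C\eps_n$.
  Therefore \eqref{eq:positive} gives $\|\op{QF}u\|^2\le C(|\Delta|+\eps_n)$.
  Using Lemma~\ref{lem:model} again,
  \[
    |\langle v,u\rangle|=n^{-r}|\langle\phi_\beta,gu\rangle|
    \le\|\op{QF}u\|+C\eps_n .
  \]
  The supremum of $|\langle v,u\rangle|^2$ over such $u$ is $\sigma(\Delta)$.
\end{proof}

We can now prove the inverse estimate. The range of $m$ is important: rigidity
needs powers larger than $\sqrt n$.

\begin{theorem}
  \label{thm:inverse}
  Let $g$ be regular of order $\alpha>0$. There are $n_0,c_0,C>0$ such that, if
  $n=|\beta(N)|\ge n_0$ and $1\le k\le m\le c_0/\eps_n$, then
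  \begin{equation}
    \label{eq:inverse}
    \|\op A_N^k1-\op A_{N-1}^k1\|\le
    C^m\,n^{-r(m-k)}\,\|\op A_N^m1-\op A_{N-1}^m1\|.
  \end{equation}
\end{theorem}
\begin{proof}
  Let $c_0=c_1/(4C_1)$, and let $J\supset[-1,1]$ be a fixed compact interval
  that contains the spectrum of $\op T$. For a real polynomial $q$ of degree
  less than $m$, put
  \[
    Z=\{t\in J: q(t)^2\le(2/c_1)\,\|q(\op T)v\|^2\}.
  \]
  Since $\|q(\op T)v\|^2=\int q^2\,d\sigma$, Markov's inequality and
  Lemma~\ref{lem:mass} give $\sigma(Z)\ge c_1/2$. The set $Z$ is a union of at
  most $m$ intervals, one for each monotone piece of $q$.
  Lemma~\ref{lem:spread} gives $c_1/2\le C_1(|Z|+m\eps_n)$, and so
  $|Z|\ge c_0$. By \eqref{eq:remez}, $\max_J|q|\le C^m\|q(\op T)v\|$. Thus
  every coefficient of $q$ has modulus at most $C^m\|q(\op T)v\|$.

  Let $\op T_+=n^{-r}\op A_N$ and $\xi_j=\langle\phi_\beta,\op T_+^j1\rangle$.
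  These numbers are real, $\xi_0=0$, and
  $\op P\op T_+^{j+1}1=\op T\op P\op T_+^j1+\xi_jv$. By induction,
  \begin{equation}
    \label{eq:krylov}
    \op T_+^k1-\op T^k1=\xi_k\,\phi_\beta
    +\sum_{j=1}^{k-1}\xi_j\,\op T^{k-1-j}v .
  \end{equation}
  The sum is orthogonal to $\phi_\beta$. We take $k=m$ and apply the bound on
  coefficients to $q(t)=\sum_{j<m}\xi_jt^{m-1-j}$. This gives
  $\max_{j\le m}|\xi_j|\le C^m\|\op T_+^m1-\op T^m1\|$. Inserting this into
  \eqref{eq:krylov} for $k\le m$ gives
  $\|\op T_+^k1-\op T^k1\|\le C^m\|\op T_+^m1-\op T^m1\|$, which is
  \eqref{eq:inverse}.
\end{proof}

\subsection{Moments and smoothness}
\label{sec:moments}

We measure the smoothness of the powers of $g$ by the Sobolev norms
\[
  S_m=\max_{1\le k\le m}\|(1+\op L)^{r(m-k)}g^k\|\in[0,\infty].
\]
They involve only the expansion coefficients of the functions $g^k$.

\begin{theorem}
  \label{thm:moments}
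  If $g$ satisfies (G1), then $R_m\le C^mS_m$ for all $m\ge1$. If $g$ is
  regular of order $\alpha$ and $m_0=\lceil(d+1)/r\rceil$, then there are
  integers $n_m$ such that
  \begin{equation}
    \label{eq:converse}
    S_m\le C^m\bigl(R_{m+m_0}+n_m^{rm}\bigr),\qquad m\ge1 .
  \end{equation}
  If, in addition, $\alpha\ge1$ and $g$ is locally Lipschitz on $\Omega$, we
  can take $n_m\le Cm\log^3(m+1)$.
\end{theorem}
\begin{proof}
  From $\op A_N\op P_Ng^k=\op P_Ng^{k+1}-\op P_N(g\,\op Q_Ng^k)$ we get
  \[
    \op A_N^m1=\op P_Ng^m
    -\sum_{k=1}^{m-1}\op A_N^{m-1-k}\,\op P_N(g\,\op Q_Ng^k).
  \]
  Let $n=|\beta(N)|$. By \eqref{eq:range} and duality, the maps $\op A_N$ and
  $u\mapsto\op P_N(gu)$ have norm at most $C(1+n)^r$. Also
  $\|\op Q_Ng^k\|\le(1+n)^{-r(m-k)}S_m$. Hence $R_m\le C^mS_m$.

  For the converse, let $n_m\ge\max(m,n_0)$ be the smallest integer such that
  $(m+m_0)\eps_l\le c_0$ for all $l\ge n_m$. Under the additional assumptions,
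  $\eps_l=l^{-1}\log^3l$, which gives the stated bound on $n_m$. We may assume
  that $R=R_{m+m_0}$ is finite. If $k\le m$ and $l=|\beta(N)|\ge n_m$, then
  Theorem~\ref{thm:inverse} with the power $m+m_0$ gives
  \[
    \|\op A_N^k1-\op A_{N-1}^k1\|\le C^mR\;l^{-r(m-k)-d-1}.
  \]
  At most $Cl^{d-1}$ indices have degree $l$, so $\op A_N^k1$ converges in norm
  for each $k\le m$. For a polynomial $p$ and large $N$, we have
  $\langle p,\op A_N^k1\rangle=\langle gp,\op A_N^{k-1}1\rangle$. By induction
  on $k$, the limit is $g^k$.

  Let $\Pi_n$ be the projection onto the span of the $\phi_\beta$ with
  $|\beta|=n$. For $n\ge n_m$, let $N$ be the last index of degree $n-1$. Then
  $\Pi_n\op A_N^k1=0$, and
  \[
    \|\Pi_ng^k\|\le\|g^k-\op A_N^k1\|
    \le C^mR\sum_{l\ge n}l^{-r(m-k)-2}\le C^mR\;n^{-r(m-k)-1}.
  \]
  So the degrees $n\ge n_m$ contribute at most $C^mR$ to
  $\|(1+\op L)^{r(m-k)}g^k\|$. By \eqref{eq:range}, the lower degrees
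  contribute at most $n_m^{r(m-k)}(Ck)^{rk}\le C^mn_m^{rm}$.
\end{proof}

\subsection{Convergence for polynomially bounded functions}
\label{sec:polynomial}

The first consequence is that a singularity of $g$ of any finite order, at any
point, destroys convergence for some polynomial $f$.

\begin{theorem}
  \label{thm:smooth}
  Let $g$ be regular of order $\alpha>0$. The method converges for all
  polynomially bounded admissible $f$ if and only if $g$ agrees almost
  everywhere with a function in $\mathcal E$. If it does not, then
  $[\bm M_N[g]^{2m}]_{0,0}$ is unbounded in $N$ for some $m$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:weak} and Theorem~\ref{thm:moments}, convergence is
  equivalent to the finiteness of all $R_m$, and to that of all $S_m$. If
  $g\in\mathcal E$, then $g^k\in\mathcal E$ for all $k$, and $S_m<\infty$ by
  \eqref{eq:sobolev}.

  Conversely, if all $S_m$ are finite, then $\hat g(\beta)$ decays faster than
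  every power of $|\beta|$. By \eqref{eq:pointwise}, the expansion of $g$
  converges to a smooth function whose derivatives are all $O(w^{-1/2})$. We
  replace $g$ with this function. On the cube $B=x+[0,1]^d$, the
  Landau--Kolmogorov interpolation inequality gives, for each $j>|\kappa|$,
  \[
    |\partial^\kappa g(x)|\le
    C_j\|g\|_{C(B)}^{1-|\kappa|/j}\|g\|_{C^j(B)}^{|\kappa|/j}
    \le C_j'\,\rho(x)^\alpha\,w(x)^{-|\kappa|/j}.
  \]
  Here we used (G1) and $w^{-1/2}\le Cw(x)^{-1}$ on $B$. Since $j$ is
  arbitrary, $g\in\mathcal E$.
\end{proof}

\subsection{Fast-growing functions and rigidity}
\label{sec:fast}

We next give an exact criterion for every level below the limit of
integrability.

\begin{theorem}
  \label{thm:criterion}
  Let $g$ be regular of order $\alpha\ge1$, and let $0<s<1$. The method
  converges at level $s$ if and only if $S_m\le C^mm^{rm/s}$ for some $C$ and
  all $m\ge1$. In that case there are $C,\delta>0$ such that
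  \begin{equation}
    \label{eq:coefficients}
    |\widehat{g^k}(\beta)|\le(Ckn)^{rk}\,e^{-\delta n^s},\qquad n=1+|\beta|,
  \end{equation}
  for all $k\ge1$ and all $\beta$.
\end{theorem}
\begin{proof}
  Sufficiency follows from $R_m\le C^mS_m$ and Lemma~\ref{lem:weak}. Suppose
  that the method converges at level $s$. By Theorem~\ref{thm:smooth} we may
  take $g$ to be smooth. This does not change $g$ outside a ball, so $g$
  remains regular. Now \eqref{eq:converse} holds with $n_m\le Cm\log^3(m+1)$.
  Since $R_m\le C^mm^{rm/s}$ and $s<1$, we get $S_m\le C_2^mm^{rm/s}$ for some
  $C_2$.

  Choose $\delta$ so that $C_2\delta^{r/s}=1/e$, and let
  $m=\lfloor\delta n^s\rfloor$. If $m\ge k$, then
  $|\widehat{g^k}(\beta)|\le n^{-r(m-k)}S_m\le n^{rk}e^{-m}$. If $m<k$, then
  $\delta n^s\le k$, and
  $|\widehat{g^k}(\beta)|\le\|g^k\|\le(Ck)^{rk}e^ke^{-\delta n^s}$. Both bounds
  imply \eqref{eq:coefficients}.
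\end{proof}

For $s\le1/2$, the criterion lies between a pointwise and a mean-square Gevrey
condition of the same index $1/(2s)$. The level $s=1/2$ corresponds to
analyticity.

\begin{theorem}
  \label{thm:gevrey}
  Let $0<s\le1/2$. If $g\in\mathcal E$ and
  \begin{equation}
    \label{eq:gevrey}
    |D_{i,j}g|\le C^{j+1}j!^{1/(2s)}\rho^\alpha
    \qquad\text{for all $i$ and all $j\ge0$},
  \end{equation}
  then the method converges at level $s$. Conversely, if $g$ is regular of
  order $\alpha\ge1$ and the method converges at level $s$, then
  $\|D_{i,j}g\|\le C^{j+1}j!^{1/(2s)}$ for all $i$ and $j$.
\end{theorem}
\begin{proof}
  The operators $D_{i,j}$ obey the Leibniz rule. The integer $j$ can be written
  as an ordered sum of $k$ nonnegative integers in at most $2^{j+k}$ ways.
  Since $1/(2s)\ge1$, \eqref{eq:gevrey} gives
  $|D_{i,j}g^k|\le C^{j+k}j!^{1/(2s)}\rho^{\alpha k}$. With
  $j=\lceil2r(m-k)\rceil$, the bounds \eqref{eq:sobolev} and \eqref{eq:range}
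  yield
  \[
    \|(1+\op L)^{r(m-k)}g^k\|\le C^mm^{r(m-k)/s}m^{rk}\le C^mm^{rm/s}.
  \]
  Convergence follows from $R_m\le C^mS_m$ and Lemma~\ref{lem:weak}. For the
  converse, \eqref{eq:sobolev} and \eqref{eq:coefficients} with $k=1$ give
  $\|D_{i,j}g\|^2\le C\sum_nn^{j+2r+d-1}e^{-2\delta n^s}\le C^{j+1}j!^{1/s}$.
\end{proof}

Above the level $1/2$, the scale collapses to a single class. This is our main
result.

\begin{theorem}
  \label{thm:rigidity}
  Let $g$ be regular of order $\alpha\ge1$. The following are equivalent.
  \begin{enumerate}
  \item The sequence $[\exp(c\,|\bm M_N[g]|^{s/r})]_{0,0}$ is bounded for some
    $c>0$ and some $s>1/2$.
  \item The function $g$ agrees almost everywhere with a polynomial.
  \item The method converges at level $1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Assume statement~1. We may decrease $s$ so that $1/2<s<1$. By
  Lemma~\ref{lem:weak} and Theorem~\ref{thm:criterion}, the bound
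  \eqref{eq:coefficients} holds. Consider the series
  $G_k(z)=\sum_\beta\widehat{g^k}(\beta)\,\phi_\beta(z)$ on $\mathbb C^d$. Put
  $t=1+|z|$ and $\vartheta=2s/(2s-1)$. Young's inequality gives
  $Ct\sqrt n\le\frac\delta2n^s+C't^\vartheta$. By \eqref{eq:pointwise},
  \begin{align}
    \sum_\beta|\widehat{g^k}(\beta)\,\phi_\beta(z)|
    &\le(Ck)^{rk}\sum_{n\ge1}n^{rk+d-1}\exp(Ct\sqrt n-\delta n^s)\notag\\
    &\le(Ck)^{(r+r/s)k}\exp(C't^\vartheta),
    \label{eq:entire}
  \end{align}
  where the constants do not depend on $k$ or $z$.

  Thus $G_k$ is entire and equals $g^k$ almost everywhere on $\Omega$. Entire
  functions that agree on an open subset of $\R^d$ are equal, so $G_k=G_1^k$.
  Taking $k$th roots in \eqref{eq:entire}, we obtain
  \[
    |G_1(z)|\le Ck^{r+r/s}\exp(C't^\vartheta/k)\qquad\text{for every }k\ge1 .
  \]
  The choice $k=\lceil t^\vartheta\rceil$ shows that $G_1$ has polynomial
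  growth on $\mathbb C^d$. By Liouville's theorem it is a polynomial, which is
  statement~2.

  Assume statement~2. Then $\op A_N^k1$ has degree at most $k\deg g$, so
  \eqref{eq:range} gives $\|\op A_N^{k+1}1\|\le C(k+1)^r\|\op A_N^k1\|$. Hence
  $R_m\le C^mm^{rm}$, and Lemma~\ref{lem:weak} gives statement~3. Statement~3
  implies statement~1 by definition.
\end{proof}

\begin{remark}
  \label{rem:gauss}
  The inequality \eqref{eq:gauss}, even with an extra factor $C^m$ on the
  right, implies $R_m\le C^mm^{rm}$. It therefore fails for every
  nonpolynomial $g$ that is regular of order $\alpha\ge1$. For polynomial $g$,
  convergence at level $1$ needs no assumption on the signs of the matrix
  elements.
\end{remark}

\subsection{Damped matrix elements}
\label{sec:damping}

The obstruction comes from the abrupt truncation of the matrix, and it can be
removed without computing any new integrals. With $n=|\beta(N)|$ and
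$\tau=(1+n)^{-1/3}$, define
\begin{equation}
  \label{eq:damped}
  [\widetilde{\bm M}_N[g]]_{i,j}
  =e^{-\tau(|\beta(i)|+|\beta(j)|)}\,[\bm M_N[g]]_{i,j},\qquad 0\le i,j\le N .
\end{equation}
This matrix is symmetric, so it again defines a quadrature rule with
nonnegative weights. Damping of expansion coefficients is familiar from the
kernel polynomial method \cite{KPM}. Here we use the fact that $e^{-\tau\op L}$
is the Ornstein--Uhlenbeck or the Laguerre semigroup. It fixes constants and is
a contraction on $L^p_w(\Omega)$ for every $p\ge1$ \cite[Section~2.7]{BGL}.

Let $I_k=\int_\Omega|g|^kw\,dx$. Besides (G1), we only need
\begin{equation}
  \label{eq:lower}
  I_k\ge(ck)^{rk},\qquad k\ge1 .
\end{equation}
Every regular $g$ satisfies this. Indeed, take a point at distance $Ck^\gamma$
from the origin on a half-line in (G3), with $C$ large. By (G2), $|g|\ge ck^r$
on the part of $\Omega$ within distance $1$ of this point, and this set has
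probability at least $e^{-C'k}$.

\begin{theorem}
  \label{thm:damping}
  Let $g$ satisfy (G1) and \eqref{eq:lower} for some $\alpha>0$. There is a
  constant $C$ such that
  \begin{equation}
    \label{eq:damped-moments}
    [\,|\widetilde{\bm M}_N[g]|^k\,]_{0,0}\le C\int_\Omega|g(x)|^k\,w(x)\,dx
    \qquad\text{for all integers }N,k\ge0 .
  \end{equation}
  Let $H(t)=\sum_kc_kt^k$ with $c_k\ge0$ and
  $\int_\Omega H(|g|)\,w\,dx<\infty$. If $f$ is admissible and
  $|f(t)|\le H(|t|)$, then
  \[
    \lim_{N\to\infty}[f(\widetilde{\bm M}_N[g])]_{0,0}
    =\int_\Omega f(g(x))\,w(x)\,dx .
  \]
\end{theorem}
\begin{proof}
  We split the degrees into the blocks $[j/\tau,(j+1)/\tau)$ and use
  \eqref{eq:range} on each block. This gives
  $\|g\,e^{-\tau\op L}\|\le C\sum_{j\ge0}((j+1)/\tau)^re^{-j}\le C\tau^{-r}$.
  So $\op B=e^{-\tau\op L}g\,e^{-\tau\op L}$ is bounded and self-adjoint, and
  \eqref{eq:damped} is the matrix of $\op B_N=\op P_N\op B\op P_N$. Since
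  $\|\op Q_Ne^{-\tau\op L}\|\le e^{-n\tau}$, we have
  $\|\op B-\op B_N\|\le C\tau^{-r}e^{-n\tau}$. Using \eqref{eq:lower} and the
  inequality $(a/k)^k\le e^a$, we get, for $k\ge1$,
  \[
    \|\op B^k-\op B_N^k\|\le k(C\tau^{-r})^ke^{-n\tau}
    \le I_k\Bigl(\frac{C}{k\tau}\Bigr)^{rk}e^{-n\tau}
    \le I_k\,e^{C/\tau-n\tau}\le CI_k .
  \]

  On the other hand,
  \[
    \langle1,\op B^k1\rangle=\int_\Omega
    g\,e^{-2\tau\op L}\bigl(g\cdots e^{-2\tau\op L}(g)\cdots\bigr)\,w\,dx,
  \]
  with $k$ factors $g$. By H\"older's inequality and contractivity, the
  expression formed by the $j$ innermost factors has $L^{k/j}_w$ norm at most
  $I_k^{j/k}$. Thus $|\langle1,\op B^k1\rangle|\le I_k$, and
  \eqref{eq:damped-moments} follows for even $k$.

  For odd $k$, the Cauchy--Schwarz inequality bounds the left side of
  \eqref{eq:damped-moments} by $C(I_{k-1}I_{k+1})^{1/2}$. H\"older's inequality
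  gives $I_{k-1}\le I_k^{1-1/k}$ and $I_{k+1}\le I_k^{1-1/k}I_{2k}^{1/k}$.
  Hence $I_{k-1}I_{k+1}\le I_k^2(I_{2k}/I_k^2)^{1/k}\le CI_k^2$ by
  \eqref{eq:range} and \eqref{eq:lower}. This proves
  \eqref{eq:damped-moments}.

  Let $\nu_N$ be the spectral measure of $\op B_N$ at $1$. By
  \eqref{eq:damped-moments}, each partial sum of $H(|t|)$ is uniformly
  integrable with respect to the $\nu_N$. The terms with $k>K$ have integral at
  most $C\sum_{k>K}c_kI_k$, which tends to $0$ as $K\to\infty$. So $f$ is
  uniformly integrable. Since $\tau\to0$, we have $\op B_Nu\to gu$ for every
  polynomial $u$, and Lemma~\ref{lem:weak} completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

We first show that the threshold in Theorem~\ref{thm:rigidity} is sharp. The
function $g=\rho$ is regular of order $1$ and belongs to $\mathcal E$, in both
cases and in every dimension. As a function of the $i$th variable, it is
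holomorphic and bounded by $2\rho(x)$ in the disc of radius $\rho(x)/4$ about
$x_i$. Cauchy's estimates give \eqref{eq:gevrey} with $s=1/2$. So the method
converges at level $1/2$ and, since $\rho$ is not a polynomial, at no higher
level. In case (H) with $d=1$, the same holds for $g(x)=x+\eta\sin x$ with
$\eta\ne0$. There the method converges for $f(t)=e^{c|t|}$ with some $c>0$, and
the approximations are unbounded for $f(t)=\exp(|t|^p)$ with every $p>1$.

Condition (G3) cannot be omitted. In case (H) with $d=2$, the function
$g(x)=x_2^2+\sin x_1$ satisfies (G1) and (G2) with $\alpha=2$, but it is
bounded on the first axis. The polynomial $\op A_N^k1$ has degree at most $2k$
in $x_2$, so $\|\op A_N^{k+1}1\|\le C(k+1)\|\op A_N^k1\|$ by
\eqref{eq:recurrence}. The method converges at level $1$, although $g$ is not a
polynomial.

We now return to the experiment in \cite[Section~4]{SS2}. It uses case (L) with
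$d=1$, the inside functions $g(x)=x^\alpha$, and the integrand $e^x/(1+x^2)$.
Thus $f(t)=\exp(|t|^{1/\alpha})/(1+|t|^{2/\alpha})$. For $\alpha=1/2$ and
$\alpha=3/2$, the function $g$ is regular but not smooth at $0$. Since $f$
dominates a positive multiple of each $t^{2m}$, Theorem~\ref{thm:smooth} shows
that the approximations are unbounded. The damped rule converges in both cases.
To see this, take the Mittag-Leffler function
$H(t)=C\sum_kt^k/\Gamma(\alpha k+3)$. It is asymptotic to
$C\alpha^{-1}t^{-2/\alpha}\exp(t^{1/\alpha})$ as $t\to\infty$, so
$f(t)\le H(|t|)$ if $C$ is large. Moreover,
\[
  \int_0^\infty H(x^\alpha)\,e^{-x}\,dx
  =C\sum_{k=0}^\infty\frac1{(\alpha k+1)(\alpha k+2)}<\infty,
\]
and Theorem~\ref{thm:damping} applies.

Finally, \cite[Section~3.5]{SS2} treats $g(x)=x\cos\sqrt x$ in case (L) for
polynomially bounded $f$. This $g$ is entire, and $|g(z)|\le C\rho(x)$ for
$x\ge0$ and $|z-x|\le1+\sqrt x$. Hence $g\in\mathcal E$, and \eqref{eq:gevrey}
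holds with $\alpha=1$ and $s=1/2$. The first part of Theorem~\ref{thm:gevrey}
extends convergence to admissible $f(t)=O(\exp(c\sqrt{|t|}))$ for some $c>0$.

\section{Conclusions}
\label{sec:conclusions}

For Hermite and Laguerre bases and regular inside functions, the moments of the
matrix quadrature are bounded above and below in terms of Sobolev norms of the
powers of the inside function. When the order is at least $1$, polynomial
growth of the outside function corresponds to infinite differentiability, the
levels up to $1/2$ correspond to Gevrey bounds, and every higher level forces
the inside function to be a polynomial. The damped matrices \eqref{eq:damped}
avoid this restriction and satisfy the moment inequality of Gaussian quadrature
up to a constant.

Some questions remain. We have not proved rigidity for orders $\alpha<1$. For
$d\ge2$, our divergence results concern the full sequence of matrices and do
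not decide the behaviour of the subsequence of complete total degrees. We have
not determined the best constant $c$ at a given level or the rate of
convergence of the damped rule, which may be less accurate than the original
rule when both converge.

\appendix

\section{Commutators with H\"older Functions}
\label{app:commutator}

Estimates of the following kind are known; see Farforovskaya
\cite{Farforovskaya} and Nazarov and Peller \cite{NP}. We include a short proof
of the version that we use.

\begin{lemma}
  \label{lem:commutator}
  Let $\op X=(\op X_1,\ldots,\op X_d)$ be commuting bounded self-adjoint
  operators on a separable Hilbert space, with joint spectrum in a ball $B$.
  Let $0<\nu\le1$, and let $|h|\le1$ and $|h(y)-h(y')|\le|y-y'|^\nu$ on $B$. If
  $\|\op Y\|\le1$, $\eta>0$ and $\|[\op X_i,\op Y]\|\le\eta$ for all $i$, then
  \[
    \|[h(\op X),\op Y]\|\le C\eta^\nu\log(2+1/\eta),
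  \]
  where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
  We may assume that $\eta<1$. Let $\op E$ be the joint spectral measure. We
  say that $\op Z$ has width $a$ if $\op E(\Delta)\op Z\op E(\Delta')=0$
  whenever $\operatorname{dist}(\Delta,\Delta')>a$. For such an operator,
  \begin{equation}
    \label{eq:width}
    \|[h(\op X),\op Z]\|\le Ca^\nu\|\op Z\|.
  \end{equation}
  To see this, partition $\R^d$ into cubes $\Delta_p$ of side $a$, indexed by
  $p\in\mathbb Z^d$. On each cube that meets $B$, replace $h$ with one of its
  values $h_p$ there. This changes $h(\op X)$ by at most $Ca^\nu$, and the
  commutator becomes
  \[
    \sum_{|\ell|_\infty\le2}\ \sum_p(h_{p+\ell}-h_p)\,
    \op E(\Delta_{p+\ell})\,\op Z\,\op E(\Delta_p).
  \]
  The terms of each inner sum have orthogonal initial spaces and orthogonal
  ranges, so that sum has norm at most $Ca^\nu\|\op Z\|$.

  Choose a Schwartz function $\psi$ with $\int\psi=1$ whose Fourier transform
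  $\hat\psi(y)=\int e^{\im t\cdot y}\psi(t)\,dt$ is supported in the unit ball.
  Put
  \[
    \op Y_a=\int_{\R^d}e^{\im t\cdot\op X/a}\,\op Y\,
    e^{-\im t\cdot\op X/a}\,\psi(t)\,dt .
  \]
  Then $\|\op Y_a\|\le C$ and $\|\op Y-\op Y_a\|\le C\eta/a$. Also, $\op Y_a$
  has width $a$. Indeed, on Hilbert--Schmidt operators the map
  $\op Y\mapsto\op Y_a$ is the function $\hat\psi((y-y')/a)$ of the commuting
  left and right multiplications by $\op X$. The general case follows by
  approximating $\op Y$ weakly with a bounded sequence of finite-rank
  operators.

  Let $J$ be the smallest integer with $2^J\eta\ge1$, and write
  \[
    \op Y=\op Y_\eta
    +\sum_{j=0}^{J-1}\bigl(\op Y_{2^{j+1}\eta}-\op Y_{2^j\eta}\bigr)
    +\bigl(\op Y-\op Y_{2^J\eta}\bigr).
  \]
  By \eqref{eq:width}, the first term contributes at most $C\eta^\nu$ to the
  commutator, and the $j$th term of the sum at most
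  $C(2^j\eta)^\nu2^{-j}\le C\eta^\nu$. The last term has norm at most $C\eta$.
  Since $J\le C\log(2+1/\eta)$, the lemma follows.
\end{proof}

\end{document}
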